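\documentclass[pra,notitlepage,amsmath,amssymb]{revtex4}

\usepackage{hyperref}

\def\bbZ{{\mathbb Z}}
\def\bbQ{{\mathbb Q}}
\def\bbC{{\mathbb C}}
\def\bbF{{\mathbb F}}
\def\E{{\mathbb E}}
\def\Aut{\operatorname{Aut}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{Denominators in the Fisher--Hartwig expansion:
a von Staudt--Clausen theorem for free fermions on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sine-kernel determinant, which counts free fermions on a segment of length $x$
at zero temperature, has a Fisher--Hartwig expansion in $1/x$. Its coefficients
$f_n(\kappa)$ are rational polynomials in the counting parameter $\kappa$.
We ask where their denominators come from.
We show that $2^{n-2}nf_n$ enumerates a family of rooted square-tiled surfaces,
and that its leading coefficient is the number of rooted planar Eulerian
orientations with $n$ edges. Cyclic covers of these surfaces lead to an Euler product,
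which determines the fractional part of $2^nf_n$ from the $f_m$ with $m$ a proper
divisor of $n$. For every odd prime $p$ we obtain an explicit congruence between
the orders $pm$ and $m$. For example, $f_p-(6\kappa^{p+2}-4\kappa^3)/p$ has only
powers of two in its denominators. We also prove that the product of the two neighbors
of a Fisher--Hartwig branch, divided by the square of that branch, is a formal series
in $\kappa$ and $1/(2ix)$ with integer coefficients. Modulo $p$, the product of $p$
consecutive such ratios is the fourth power of an elliptic nome.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}
\label{sec:motivation}

A large Toeplitz or Wiener--Hopf determinant whose symbol has jumps typically behaves
as an exponential of its size times a power. Both factors depend on a choice of
the logarithm of the symbol, and each choice defines a Fisher--Hartwig
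branch \cite{FH,BW,DIK}. The basic example is the sine-kernel determinant. It generates
the distribution of the number of free fermions, or of bulk eigenvalues of a
random Hermitian matrix, in an interval. For this example, Ivanov, Abanov, and
Cheianov \cite{IAC} supplied the branch with a complete series of power corrections
and calculated its first coefficients $f_n(\kappa)$. Two of them are
\begin{equation}
f_5=\frac{527}{10}\kappa^7+12\kappa^5+\frac15\kappa^3\,,\qquad
f_7=\frac{175045}{224}\kappa^9+\frac{8263}{16}\kappa^7
+\frac{2155}{32}\kappa^5+\frac{45}{56}\kappa^3\,.
\label{f57}
\end{equation}

In line with Refs.~\onlinecite{KKMST,Kozlowski}, they conjectured that the full asymptotic
expansion is the sum of the corrected branches. The calculation was extended
to the lattice in Ref.~\onlinecite{IA}. The same series later appeared as a special
case of an irregular conformal block. The expansion of the Painlev\'e~V tau function
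in such blocks was proposed in Ref.~\onlinecite{Nagoya}, developed in
Refs.~\onlinecite{BLMST,LNR}, and recently proven in Ref.~\onlinecite{NN}.
A combinatorial formula for a rank-one block is given in Ref.~\onlinecite{Nagoya2}.

To our knowledge, the denominators of the coefficients have not been studied.
For a Toeplitz symbol with a single pure jump, there would be little to ask. The determinant
is then a ratio of Barnes functions \cite{BS}, and the corrections are built from
Bernoulli numbers, whose fractional parts are given by the von Staudt--Clausen theorem.
The sine kernel has two jumps, and its coefficients come from a nonlinear recursion.
Nevertheless, Eq.~(\ref{f57}) shows a pattern: the only odd prime in the denominators
of $f_p$ is $p$, and it occurs only in the first and the last term.
This is not a simple rule about the divisors of $n$. The prime $3$ occurs only in the
middle term of $f_6$, and the prime $5$ does not occur in the denominators of
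$f_{10}$ at all \cite{IA}.

In this work, we prove an analogue of the von Staudt--Clausen theorem that explains
these observations. We write $2^nf_n$ as a sum over tiled surfaces, so that its denominators
come from the symmetries of the surfaces. A surface with a symmetry is a cyclic cover
of a smaller one, and the covers can be counted exactly. Modulo $p$, the nontrivial part
of the count comes only from covers of spheres, and the number of those spheres is known
from the enumeration of Eulerian orientations by Bousquet-M\'elou and
Elvey Price \cite{BMEP}. All our results concern the continuous line and
treat the expansion as a formal series.

Several ingredients are borrowed. Continuing a Painlev\'e equation in the size of
a matrix integral is the replica method of Refs.~\onlinecite{KM,Kanzieper}, and related
Laguerre integrals are used for irregular blocks in Refs.~\onlinecite{Nagoya,NN}.
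Matrix integrals for heights on random quadrangulations appear in
Refs.~\onlinecite{Kostov,ZJ}. Counting symmetric maps through their quotients is the method
of Liskovets \cite{Liskovets} and of Mednykh and Nedela \cite{MN}; see also
Ref.~\onlinecite{GK}. The closest arithmetic results known to us concern other objects:
first integrals of Painlev\'e equations in characteristic $p$ \cite{JR,JLR}, and
reductions modulo $p$ of the perturbation series for the monodromy of linear
differential equations \cite{KO}.

\section{Formulation of the problem}
\label{sec:formulation}

Let $\hat Q$ be the number of particles on a segment of length $L$ in the ground state
of free fermions with Fermi wave vector $k_F$, and put $x=k_FL$. In momentum space,
the generating function $\langle\exp(2\pi i\kappa\hat Q)\rangle$ is the Fredholm
determinant on $L^2(-1,1)$
\begin{equation}
\chi(\kappa,x)=\det\left[1+(e^{2\pi i\kappa}-1){\cal K}_x\right],\qquad
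{\cal K}_x(k,k')=\frac1{2\pi}\int_0^x e^{iy(k-k')}\,dy\,,
\label{chi-def}
\end{equation}
where $0\le{\cal K}_x\le1$. We need two known facts about it. First \cite{JMMS},
$\sigma=x\,\partial_x\ln\chi$ obeys the Painlev\'e~V equation in the variable $x$,
\begin{equation}
(x\sigma'')^2+4(x\sigma'-\sigma)\left[x\sigma'-\sigma+(\sigma')^2\right]=0\,.
\label{PV}
\end{equation}
Second (Section IV of Ref.~\onlinecite{IAC}; see also Ref.~\onlinecite{MT}),
for $|\operatorname{Re}\kappa|<1/2$ and $x\to+\infty$ there is an asymptotic expansion
\begin{equation}
\partial_x\ln\chi\sim 2i\kappa-\frac{2\kappa^2}{x}
+\sum_{n\ge2}\ \sum_{|m|\le n/2}R_{n,m}(\kappa)\,x^{-n}w^m\,,
\qquad w=e^{2ix}x^{-4\kappa}\,.
\label{log-expansion}
\end{equation}

Our expansion variable is
\begin{equation}
t=\frac1{2ix}\,.
\end{equation}
Formal integration and exponentiation of Eq.~(\ref{log-expansion}) represent $\chi$ as
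$\exp[2i\kappa x-2\kappa^2\ln x+C(\kappa)]\,T$. Here $T=1+O(t)$ is a power series in $t$
whose coefficients are Laurent polynomials in $w$. The constant is
$C(\kappa)=2\ln[G(1+\kappa)G(1-\kappa)]-2\kappa^2\ln2$, where $G$ is the Barnes
function \cite{BW}. Let $Z(\kappa,t)$ be the coefficient of $w^0$ in $T$. The
Fisher--Hartwig branch $\chi_*$ and the coefficients $f_n$ are defined by
\begin{equation}
\chi_*(\kappa,x)=e^{2i\kappa x-2\kappa^2\ln x+C(\kappa)}\,Z(\kappa,t)\,,\qquad
\ln Z(\kappa,t)=\sum_{n\ge1}f_n(\kappa)\,(ix)^{-n}
=4\sum_{n\ge1}A_n(\kappa)\frac{t^n}{n}\,.
\label{Z-def}
\end{equation}
This is the definition of Ref.~\onlinecite{IAC}. It does not depend on the conjecture
that the terms with $w^j$ add up to $\chi_*(\kappa+j,x)$. We apply it for real
$0<\kappa<1/2$ and show in Section~\ref{sec:surfaces} that the $f_n$ are polynomials there.
After that, $\kappa$ may be regarded as an indeterminate.

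In the normalization $A_n=2^{n-2}nf_n$, the values found in Ref.~\onlinecite{IAC} read
\begin{eqnarray}
&&A_1=\kappa^3\,,\qquad A_2=5\kappa^4\,,\qquad A_3=33\kappa^5+\kappa^3\,,\qquad
A_4=252\kappa^6+26\kappa^4\,,\nonumber\\
&&A_5=2108\kappa^7+480\kappa^5+8\kappa^3\,,\qquad
A_6=18774\kappa^8+7724\kappa^6+450\kappa^4\,,\label{table}\\
&&A_7=175045\kappa^9+115682\kappa^7+15085\kappa^5+180\kappa^3\,.\nonumber
\end{eqnarray}
We also consider the combination responsible for the first cross terms between
branches in that paper:
\begin{equation}
{\cal R}(\kappa,t)=\frac{\chi_*(\kappa+1,x)\,\chi_*(\kappa-1,x)}{\chi_*(\kappa,x)^2}
=(\kappa t)^4\,W(\kappa,t)\,,\qquad
W(\kappa,t)=\frac{Z(\kappa+1,t)\,Z(\kappa-1,t)}{Z(\kappa,t)^2}\,.
\label{W-def}
\end{equation}
The problem is to describe the denominators of $\ln Z$, $Z$, and $W$.
Congruences between polynomials or power series are always meant coefficient by
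coefficient. In particular, $\kappa^p-\kappa$ is not zero modulo $p$.

\section{Main results}
\label{sec:results}

By a {\it tiling} we mean a connected closed oriented surface, glued side to side from
finitely many squares, with a label in $\bbZ/4$ at each vertex. We require that the corners
of each square read
\begin{equation}
l-1,\quad l,\quad l+1,\quad l
\label{tile}
\end{equation}
in cyclic order for some $l$, which we call the type of the square. Two sides of the same
square may be glued together. Tilings are considered up to isomorphisms preserving the
orientation and the labels. A tiling $S$ of genus $g$ with $n(S)$ squares has
$v(S)=n(S)+2-2g$ vertices. Its group of automorphisms is denoted $\Aut S$.

Let $E_n$ be the number of rooted planar Eulerian orientations with $n$ edges, that is,
of planar maps with a marked edge and with all edges directed so that each vertex has equal
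in- and out-degree. By Theorem 1.2 of Ref.~\onlinecite{BMEP}, these numbers are given
by the inversion of a series:
\begin{equation}
z=\sum_{n\ge0}\frac1{n+1}\binom{2n}{n}^2\lambda^{n+1}\,,\qquad
\lambda(z)=z-2z^2-4\sum_{n\ge1}E_nz^{n+2}\,.
\label{Euler-orient}
\end{equation}
We write $q(z)=z+6z^2+48z^3+436z^4+\ldots$ for the Jacobi nome that corresponds to the squared
elliptic modulus $k^2=16\lambda(z)$. Finally, for $d\ge1$ and $r\in\bbZ/d$, we use the
necklace polynomials
\begin{equation}
N_{d,r}(\kappa)=\frac1d\sum_{j=1}^d\exp\left(\frac{2\pi i\,rj}{d}\right)\kappa^{\gcd(j,d)}\,.
\label{necklace}
\end{equation}
We prove the following five statements.

\begin{enumerate}
\item {\it Surface expansion.} The logarithm of $Z$ is a sum over tilings,
\begin{equation}
\ln Z(\kappa,t)=\sum_S\frac{\kappa^{v(S)}\,t^{n(S)}}{|\Aut S|}\,.
\label{surface-sum}
\end{equation}
Each $A_n$ belongs to $\bbZ[\kappa]$ and has the leading term $E_n\kappa^{n+2}$.
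Thus the denominators of $f_n$ divide $2^{n-2}n$ for $n\ge2$.

\item {\it Euler product.} As formal series in $t$,
\begin{equation}
\prod_{d\ge1}\ \prod_{r\in\bbZ/d}Z\bigl(N_{d,r}(\kappa),\,d\,t^d\bigr)
=\prod_S\frac1{1-\kappa^{v(S)}t^{n(S)}}\,.
\label{Euler-product}
\end{equation}
Consequently, with $\mu$ the M\"obius function, for every $n\ge1$,
\begin{equation}
2^nf_n(\kappa)+\sum_{\substack{kdm=n\\ m<n}}\frac{\mu(k)}{k}\,(2d)^m
\sum_{r\in\bbZ/d}f_m\bigl(N_{d,r}(\kappa^k)\bigr)\ \in\ \bbZ[\kappa]\,.
\label{fractional}
\end{equation}

\item {\it Congruences.} For every odd prime $p$ and every $m\ge1$,
\begin{equation}
A_{pm}(\kappa)\equiv A_m(\kappa^p)
-E_m\,(\kappa^p-\kappa)^{m+1}\left[\kappa^p+(m+1)\kappa\right]\pmod p\,.
\label{congruence}
\end{equation}
In particular,
\begin{equation}
f_p(\kappa)-\frac{6\kappa^{p+2}-4\kappa^3}{p}\ \in\ \bbZ[\tfrac12][\kappa]\,,
\label{vSC}
\end{equation}
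and the odd part of the least common denominator of $f_{p^k}$ is exactly $p^k$.

\item {\it Algebraic values of the counting parameter.} Let $\kappa$ be an algebraic
number. Only finitely many primes occur in the denominators of the series $Z(\kappa,t)$
if and only if $\kappa$ is rational. In that case, they all divide the denominator
of $\kappa$.

\item {\it Ratios of branches.} A finite product
$\prod_{j\in\bbZ}Z(\kappa+j,t)^{\epsilon_j}$ with integer exponents belongs to
$\bbZ[\kappa][[t]]$ if and only if $\sum_j\epsilon_j=\sum_jj\epsilon_j=0$.
In particular, $W$ and ${\cal R}$ have integer coefficients. Moreover, for every prime $p$,
\begin{equation}
\prod_{j=1}^p{\cal R}(\kappa+j,t)\equiv q\bigl((\kappa^p-\kappa)\,t^p\bigr)^4\pmod p\,.
\label{nome-congruence}
\end{equation}
\end{enumerate}

Equations (\ref{fractional}) and (\ref{congruence}) are the announced analogue of the
von Staudt--Clausen theorem. Statement~1 is preparatory and is proven in
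Section~\ref{sec:surfaces}. Statements 2--4 are proven in Section~\ref{sec:covers}, and
statement~5 in Section~\ref{sec:ratios}.

\section{Derivation of the surface expansion using the Painlev\'e V equation}
\label{sec:surfaces}

We first show that the series (\ref{log-expansion}) is determined by the Painlev\'e equation,
up to a rescaling of $w$. We then construct the same series from a matrix integral and expand
the integral in diagrams.

Put $s=2ix=1/t$ and $\partial=d/ds$. For an unknown $h$ and a parameter $N$, consider
the equation
\begin{equation}
(\partial V)^2=V^2-4VP(P+N)\,,\qquad V=t^{-2}\,\partial h\,,\qquad P=h+tV\,.
\label{PVN}
\end{equation}
For $h=\partial\ln\chi$ we have $\sigma=sh$, $P=\partial\sigma$, and
$V=s\,\partial\sigma-\sigma$. Hence Eq.~(\ref{PV}) is Eq.~(\ref{PVN}) with $N=0$.

Fix $0<\kappa<1/2$. We check that the expansion (\ref{log-expansion}) may be differentiated.
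Since $0\le{\cal K}_x\le1$, the operator in Eq.~(\ref{chi-def}) has an inverse of norm at most
$1/\cos\pi\kappa$. For complex $|\varepsilon|\le1$, the difference
${\cal K}_{x+\varepsilon}-{\cal K}_x$ is an integral of rank-one operators, and its trace
norm is $O(|\varepsilon|)$ uniformly in $x$. Therefore
$\ln[\chi(\kappa,x+\varepsilon)/\chi(\kappa,x)]$ is analytic and bounded in a disc
$|\varepsilon|<\varepsilon_0$, uniformly in $x$. By the Cauchy estimates, every derivative
of $\ln\chi$ is bounded for $x\ge1$. The remainder of any truncation of
Eq.~(\ref{log-expansion}) thus has bounded derivatives of all orders. By Taylor's formula, a function
that is $O(x^{-a})$ and has a bounded second derivative has first derivative $O(x^{-a/2})$.
Since $a$ can be made arbitrarily large, termwise differentiation is valid any number of times.

Substitution into Eq.~(\ref{PVN}) now gives a series that is asymptotic to zero and consists of
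monomials $t^nw^m$ with $n\ge0$ and $|m|\le n/2+2$. Such a monomial is of order $x^{-n-4m\kappa}$.
Only finitely many of them exceed a given power of $x$, and those of equal order oscillate with
different frequencies. So all the coefficients vanish. In other words, Eq.~(\ref{PVN}) with $N=0$
holds in the integral domain $\bbC[w,w^{-1}]((t))$, with the derivation
\begin{equation}
\partial(t^nw^m)=\left[m-(n+4\kappa m)\,t\right]t^nw^m\,,
\label{derivation}
\end{equation}
for a series of the form
\begin{equation}
h=\kappa-2\kappa^2t+(c_+w+c_0+c_-w^{-1})\,t^2+O(t^3)\,.
\label{h-form}
\end{equation}
Here $V=2\kappa^2+c_+w-c_-w^{-1}+O(t)$ and $P=\kappa+O(t)$, so the order $t^0$ of
Eq.~(\ref{PVN}) gives $c_+c_-=-\kappa^4$. Multiplying $w$ by a nonzero constant changes neither
Eq.~(\ref{derivation}) nor $Z$. We may therefore assume that $c_\pm=\pm\kappa^2$.

With this normalization, the solution of the form (\ref{h-form}) is unique. To see this, we
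differentiate Eq.~(\ref{PVN}), use $\partial P=t\,\partial V$, and cancel $\partial V\ne0$.
The result is $\partial^2V=V-2P^2-4tVP$, or
\begin{equation}
\partial^3h-\partial h+4t\,\partial^2h+8t\,h\,\partial h+6(\partial h)^2
+2t^2(\partial h+h^2)=0\,.
\label{third-order}
\end{equation}
Suppose that two solutions differ by $\delta=\delta_n(w)\,t^n+O(t^{n+1})$, with $n\ge2$ and
$\delta_n\ne0$. Both have $\partial h=O(t^2)$, so Eq.~(\ref{third-order}) gives
${\cal L}\delta=O(t^{n+2})$, where
${\cal L}=\partial^3-\partial+4t\,\partial^2+8\kappa t\,\partial$.
From Eq.~(\ref{derivation}),
\begin{equation}
{\cal L}(t^nw^m)=\Bigl\{m^3-m+\left[4m^2+8\kappa m-(3m^2-1)(n+4\kappa m)\right]t
+O(t^2)\Bigr\}\,t^nw^m\,.
\end{equation}
The order $t^n$ shows that $\delta_n$ contains only $m=0,\pm1$. For these $m$, the next
coefficient of $\delta$ drops out at order $t^{n+1}$. The square bracket equals $n$ for
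$m=0$ and $4-2n$ for $m=\pm1$. Only the terms $t^2w^{\pm1}$ remain possible, and they are
excluded by the normalization. This proves uniqueness. The series $T$ is in turn determined by
$h=\kappa-2\kappa^2t+\partial T/T$, because the derivation (\ref{derivation}) annihilates only
constants.

To construct the solution, we take an integer $N\ge1$ and real $s,c>0$, and consider
\begin{equation}
D_N(s)=\frac1{N!}\int_{(0,\infty)^N}\prod_{i<j}(y_i-y_j)^2
\prod_{i=1}^Ne^{-y_i}\left[1+c\,\theta(y_i-s)\right]dy_i\,,
\end{equation}
where $\theta$ is the step function. Theorem 6 of Ref.~\onlinecite{BC} (see also
Ref.~\onlinecite{TW}) states that, with an additional weight $\prod_iy_i^\alpha$, $\alpha>0$,
the function $H=s\,\partial\ln D_N$ satisfies
\begin{equation}
(s\,\partial^2H)^2=4(\partial H)^2\left[H-N(N+\alpha)-s\,\partial H\right]
+\left[(2N+\alpha-s)\,\partial H+H\right]^2.
\end{equation}
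By continuity this holds at $\alpha=0$, where it is Eq.~(\ref{PVN}) for $h=\partial\ln D_N$.

We expand $D_N$ in powers of $c$ and shift by $s$ the variables that carry a step function.
This gives the finite sum
\begin{eqnarray}
&&D_N(s)=\sum_{\substack{K+M=N\\ K,M\ge0}}c^Me^{-Ms}s^{2KM}\,G(1+K)^2\,G(1+M)^2\;Y(K,M;t)\,,
\label{D-sum}\\
&&Y(K,M;t)=\E\prod_{i=1}^K\prod_{j=1}^M(1-ta_i+tb_j)^2\,.
\label{Y-def}
\end{eqnarray}
Here $(a_i)$ and $(b_j)$ are independent. The density of $(a_i)$ is
$\prod_{i<j}(a_i-a_j)^2\prod_ie^{-a_i}/[K!\,G(1+K)^2]$, and similarly for $(b_j)$. They are the squared
singular values of $K\times K$ and $M\times M$ matrices with independent standard complex
Gaussian entries.

In terms of the power sums $\tau_k(a)=\sum_ia_i^k$, including $\tau_0(a)=K$, the product in
Eq.~(\ref{Y-def}) is
\begin{equation}
\exp\Bigl[-2\sum_{k+l\ge1}\frac{t^{k+l}}{k+l}\binom{k+l}{k}\,\tau_k(a)\,(-1)^l\tau_l(b)\Bigr].
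\label{power-sums}
\end{equation}
For positive $l_1,\ldots,l_r$, the Wick theorem gives \cite{HSS}
\begin{equation}
\E\,\tau_{l_1}(b)\cdots\tau_{l_r}(b)=\sum_\pi M^{{\rm cyc}(\pi)+{\rm cyc}(\pi\pi_0)}\,.
\end{equation}
The sum runs over the permutations of $l_1+\ldots+l_r$ objects, ${\rm cyc}$ is the number of cycles,
and $\pi_0$ is a fixed permutation with cycles of lengths $l_1,\ldots,l_r$. Hence every
coefficient of $Y$ is a polynomial in $K$ and $M$, which defines $Y$ as a formal series in $t$ for all
$K$ and $M$. Furthermore, $(-1)^{{\rm cyc}(\pi)+{\rm cyc}(\pi\pi_0)}$ is the sign of $\pi_0$.
The substitution $M\to-M$ is therefore equivalent to $\tau_l(b)\to-(-1)^l\tau_l(b)$ for all
$l\ge0$. By Eq.~(\ref{power-sums}), for positive integers $K$ and $M$,
\begin{equation}
Y(K,-M;t)=\E\prod_{i=1}^K\prod_{j=1}^M(1-ta_i-tb_j)^{-2}\,.
\label{Y-dual}
\end{equation}
Here and below, expectations are taken order by order in $t$.

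Next we fix positive integers $K$ and $M$ and divide $D_{K+M}$ by the factor in front of $Y(K,M;t)$ in
Eq.~(\ref{D-sum}). Using $G(z+1)=\Gamma(z)G(z)$, we find the quotient
\begin{equation}
T_{K,M}=\sum_{j\in\bbZ}\beta_j(K,M)^2\,t^{2j^2}w^j\,Y(K+j,M-j;t)\,,
\label{TKM}
\end{equation}
where now $w=c^{-1}(K!/M!)^2e^ss^{2(M-K)}$ and, for $j\ge0$,
\begin{equation}
\beta_j(K,M)=\prod_{i=1}^j(K+i)^{j-i}(M+1-i)^{j+1-i}\,,\qquad
\beta_{-j}(K,M)=\beta_j(M,K)\,.
\end{equation}
The polynomials $\beta_j$ vanish for $j>M$ and for $j<-K$, so no extra terms have been introduced.
Consequently,
\begin{equation}
h=-M+2KMt+\frac{\partial T_{K,M}}{T_{K,M}}\,,\qquad
\partial t=-t^2\,,\qquad \partial w=\left[1+2(M-K)t\right]w\,,
\label{hKM}
\end{equation}
solves Eq.~(\ref{PVN}) with $N=K+M$. As $s$ and $c$ vary, $(t,w)$ fills an open quadrant. So this is an
identity of rational functions of $t$ and $w$, and hence of formal series. The coefficient of each
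$t^nw^m$ in this identity is a polynomial in $K$ and $M$. Since it vanishes at all pairs of positive
integers, it vanishes identically.

We may thus put $K=\kappa$ and $M=-\kappa$. Then $N=0$, the derivation becomes
Eq.~(\ref{derivation}), and $h$ has the form (\ref{h-form}) with $c_\pm=\pm\kappa^2$, because
$\beta_{\pm1}^2=\kappa^2$. By uniqueness, $T=T_{\kappa,-\kappa}$, and therefore
\begin{equation}
Z(\kappa,t)=Y(\kappa,-\kappa;t)\,.
\label{Z-Y}
\end{equation}
In particular, the $f_n$ are polynomials, and it suffices to prove Eq.~(\ref{surface-sum}) for
positive integer $\kappa$.

For such $\kappa$, let $X_l$, $l\in\bbZ/4$, be independent standard complex Gaussian
$\kappa\times\kappa$ matrices. Then
\begin{equation}
Z(\kappa,t)=\E\det\left[1-t\,(X_0^*X_0\otimes1+1\otimes X_2^*X_2)\right]^{-2}
=\E\exp\Bigl[t\sum_{l\in\bbZ/4}\tr\bigl(X_{l-1}X_lX_l^*X_{l-1}^*\bigr)\Bigr].
\label{four-matrices}
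\end{equation}
The first equality combines Eqs.~(\ref{Y-dual}) and (\ref{Z-Y}). For the second, we fix $X_0$ and $X_2$,
with squared singular values $a_i$ and $b_j$. The terms $l=1,2$ form a Hermitian quadratic form in $X_1$
with eigenvalues $a_i+b_j$, and the terms $l=3,0$ form one in $X_3$ with the same eigenvalues.
Each of the two Gaussian integrations gives $\prod_{i,j}(1-ta_i-tb_j)^{-1}$. As a check,
$Z(1,t)=\sum_n(n+1)\,(n+1)!\,t^n$ yields $A_n(1)=1,5,34,278,2596,26948$ for $n\le6$, in agreement with
Eq.~(\ref{table}).

We expand the last expression in Eq.~(\ref{four-matrices}) by the standard rules \cite{BIZ}. Give the row
index of $X_l$ the label $l$ and its column index the label $l+1$. The $l$-th trace is then a square
with corners (\ref{tile}). Going counterclockwise, a factor $X_l$ is a side running from $l$ to $l+1$,
and a factor $X_l^*$ is a side running from $l+1$ to $l$. A Wick pairing glues each side of the first kind
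to one of the second kind, matching the labels. The result is a closed oriented surface, and the sum over
indices gives a factor $\kappa$ for each vertex. The logarithm selects the connected surfaces. Since the
squares are numbered, a tiling $S$ with $n$ squares occurs $n!/|\Aut S|$ times. This proves
Eq.~(\ref{surface-sum}).

We have used the fact that {\it $\Aut S$ acts freely on the squares and on the edges}. Indeed, a square
of type $l$ has only one corner labelled $l-1$. An automorphism that fixes the square therefore fixes its
sides, then the neighboring squares, and finally all of $S$. An automorphism that fixes an edge fixes the
square in which this edge runs from $l$ to $l+1$.

Call a tiling {\it rooted} if one of its squares is marked. A rooted tiling has no symmetries, and $S$
can be rooted in $n(S)/|\Aut S|$ different ways. Thus $4A_n$ is the sum of $\kappa^v$ over the rooted
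tilings with $n$ squares. A shift of all labels permutes the four types of the root, so
\begin{equation}
A_n(\kappa)=\sum_{g\ge0}A_{n,g}\,\kappa^{n+2-2g}\,,
\label{A-genus}
\end{equation}
where the integer $A_{n,g}$ counts the tilings of genus $g$ with $n$ squares, rooted at a square of type $0$.

It remains to find $A_{n,0}$. There are twice as many edges as squares, so $2A_{n,0}$ counts the tiled
spheres with a marked edge labelled $0,1$. The increments $\pm1$ of the label add up to zero around each
square. On a sphere, the labels therefore lift uniquely to integers that differ by $\pm1$ along edges
and equal $0,1$ on the marked edge. We obtain exactly the rooted planar quadrangulations with such integer
labels in which every face shows three distinct labels. By Corollary 5.2 of Ref.~\onlinecite{BMEP}, the number
of those with $n$ faces is $2E_n$. Hence $A_{n,0}=E_n$, and statement~1 is proven.

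\section{Calculation of the denominators using cyclic covers}
\label{sec:covers}

For use in Section~\ref{sec:ratios}, we work with several variables $u_1,\ldots,u_k$.
A {\it colored tiling} is a tiling in which each vertex is given, besides its label, one of $k$ colors.
A vertex of color $c$ has weight $u_c$, and $u(S)$ is the product of the weights of all vertices.
Automorphisms must now preserve the colors. We denote by $o_e(S)$ the number of automorphisms of order
exactly $e$, and put ${\cal N}_{d,r}=\sum_cN_{d,r}(u_c)$. We claim that, for all $d,m\ge1$,
\begin{equation}
4\,d^{m+1}\sum_{r\in\bbZ/d}A_m({\cal N}_{d,r})
=\sum_{e\mid d}\ \sum_{S:\ n(S)=em}\frac{em\;o_e(S)}{|\Aut S|}\;u(S)^{d/e}\,,
\label{covering}
\end{equation}
where $S$ runs over colored tilings.

To prove this, we consider pairs $(B,\rho)$. Here $B$ is a rooted colored tiling with $m$ squares,
$B^\circ$ is $B$ with its vertices removed, and $\rho:\pi_1(B^\circ)\to\bbZ/d$ is a homomorphism.
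The base point is the center of the root. The homomorphism defines a $d$-sheeted cover of $B^\circ$,
possibly disconnected. Filling in the punctures and lifting the squares, labels, and colors turns it into
a disjoint union of colored tilings. We give $(B,\rho)$ the product of the weights of all vertices of
this union, and compute the total weight of all pairs in two ways.

First, let $B$ have genus $g$ and $v=m+2-2g$ vertices. The homomorphism is specified by $2g$ arbitrary values on
the handles and by its values $\eta_1,\ldots,\eta_v$ on small loops around the vertices, subject only to
$\sum_i\eta_i=0$. There are $\gcd(\eta_i,d)$ vertices above the $i$-th one. We impose the constraint by a sum
over the characters of $\bbZ/d$. Summation over $\rho$ and over the colorings of $B$ then gives
\begin{equation}
d^{2g}\,\frac1d\sum_{r\in\bbZ/d}
\Bigl[\,\sum_{\eta=1}^d\exp\left(\frac{2\pi i\,r\eta}{d}\right)\sum_cu_c^{\gcd(\eta,d)}\Bigr]^v
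=d^{m+1}\sum_{r\in\bbZ/d}{\cal N}_{d,r}^{\,v}\,.
\end{equation}
Summing over the $4A_{m,g}$ rooted tilings of each genus, we obtain the left-hand side of Eq.~(\ref{covering}).

Second, let $e$ be the order of the image of $\rho$, so that the image is generated by $d/e$. The cover consists of
$d/e$ copies of a connected colored tiling $S$ with $em$ squares, and the pair has weight $u(S)^{d/e}$.
The element $d/e$ acts on $S$ as an automorphism $\psi$ of order $e$. We root $S$ at a square lying above the
root of $B$. The $e$ choices are permuted by the powers of $\psi$, so they give isomorphic triples
$(S,\mbox{root},\psi)$. Conversely, take such a triple. The group generated by $\psi$ acts freely on squares and
edges. The quotient is therefore a rooted colored tiling $B$ with $m$ squares, and $S^\circ\to B^\circ$ is an
unbranched cyclic cover. Its monodromy, with $\psi$ identified with $d/e$, is a homomorphism $\rho$. The two
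constructions are inverse to each other. For a given $S$, the group $\Aut S$ acts freely on the $em\,o_e(S)$
choices of the root and of $\psi$, so there are $em\,o_e(S)/|\Aut S|$ nonisomorphic triples.
This gives the right-hand side of Eq.~(\ref{covering}) and proves the claim.

Now we multiply Eq.~(\ref{covering}) by $t^{dm}/(dm)$ and sum over $d$ and $m$. On the left we obtain
$\sum_{d,r}\ln Z({\cal N}_{d,r},d\,t^d)$. On the right we put $d=je$. The order of every automorphism of $S$ divides
$n(S)$, so that $\sum_{e\mid n(S)}o_e(S)=|\Aut S|$, and we are left with
$\sum_S\sum_{j\ge1}[u(S)\,t^{n(S)}]^j/j$. Therefore
\begin{equation}
\Xi(u_1,\ldots,u_k):=\prod_{d\ge1}\ \prod_{r\in\bbZ/d}Z({\cal N}_{d,r},\,d\,t^d)
=\prod_S\frac1{1-u(S)\,t^{n(S)}}\ \in\ 1+t\,\bbZ[u_1,\ldots,u_k][[t]]\,.
\label{Xi}
\end{equation}
With one color, this is Eq.~(\ref{Euler-product}). M\"obius inversion of its logarithm shows that the
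expression (\ref{fractional}) equals the sum of $\kappa^{v(S)}$ over the tilings with $n$ squares.
For $n=2,3,4$, it is $16\kappa^4$, $52\kappa^5+4\kappa^3$, and $288\kappa^6+37\kappa^4$.
This proves statement~2.

For statement~3, we take one color of weight $\kappa$ and $d=p$ in Eq.~(\ref{covering}). Write
$\xi=\kappa^p-\kappa$. Then $pN_{p,0}=\xi+p\kappa$ and $pN_{p,r}=\xi$ for $r\ne0$. With $v=m+2-2g$, the left-hand
side of Eq.~(\ref{covering}) is
\begin{equation}
4\sum_{g\ge0}A_{m,g}\,p^{2g}\left[\xi^v+\frac{(\xi+p\kappa)^v-\xi^v}{p}\right]
\equiv4E_m\left[\xi^{m+2}+(m+2)\,\kappa\,\xi^{m+1}\right]\pmod p\,.
\end{equation}
The bracket on the left has integer coefficients, so the factor $p^{2g}$ removes every genus except zero.

On the right-hand side, the term $e=1$ is $4A_m(\kappa^p)$. For the term $e=p$, we note that every tiling with $pm$
squares satisfies
\begin{equation}
\frac{pm}{|\Aut S|}\,\bigl[o_p(S)+1\bigr]\equiv0\pmod p\,.
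\end{equation}
Indeed, the first factor is an integer, and it is divisible by $p$ unless $p$ divides $|\Aut S|$. In the latter case,
$p$ divides the number $o_p(S)+1$ of solutions of $\psi^p=1$ in $\Aut S$, by the counting form of Cauchy's
theorem \cite{McKay}. The term $e=p$ is thus congruent to $-4A_{pm}(\kappa)$. For odd $p$, we may divide by $4$,
and Eq.~(\ref{congruence}) follows.

At $m=1$, Eq.~(\ref{congruence}) reads $A_p\equiv3\kappa^{p+2}-2\kappa^3$. Together with $2^{p-1}\equiv1$, this gives
Eq.~(\ref{vSC}). At $\kappa=1$, it reads $A_{pm}(1)\equiv A_m(1)$, so that $A_{p^k}(1)\equiv1$. Some coefficient of
$A_{p^k}$ is then prime to $p$, which completes the proof of statement~3.

We turn to statement~4. In the first expression in Eq.~(\ref{four-matrices}), the coefficient of $t^n$ is the expectation of an integer
polynomial in the matrix entries and their conjugates. All moments of these entries are integers. Thus each coefficient
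of $Z$ is a polynomial in $\kappa$ with integer values at the positive integers, and so it is an integer combination
of the binomial coefficients $\binom{\kappa}{j}$. For a rational $\kappa$ with denominator $b$, these lie in $\bbZ[1/b]$.

Conversely, let $\kappa$ lie in a finite Galois extension $F$ of $\bbQ$. Suppose that the coefficients of $Z(\kappa,t)$ are
integral at all but finitely many primes of $F$. Take a prime ${\mathfrak p}$ at which they and $\kappa$ are integral,
lying above an odd $p$. We can write $Z=\prod_{n\ge1}(1-\alpha_nt^n)^{-1}$ with ${\mathfrak p}$-integral $\alpha_n$.
Taking the logarithm gives $4\kappa^3=\alpha_1$ and $4A_p(\kappa)=\alpha_1^p+p\alpha_p$. Hence
$A_p(\kappa)\equiv\kappa^{3p}$ modulo ${\mathfrak p}$, and Eq.~(\ref{congruence}) implies
\begin{equation}
(\kappa^p-\kappa)^2(\kappa^p+2\kappa)\equiv0\pmod{\mathfrak p}\,.
\end{equation}
By the Chebotarev density theorem, each automorphism $\omega$ of $F$ is the Frobenius element of infinitely many
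such primes, and at those primes $\omega(\kappa)\equiv\kappa^p$. It follows that $\omega(\kappa)=\kappa$ or
$\omega(\kappa)=-2\kappa$. Since $\omega$ has finite order, the second case forces $\kappa=0$. So $\kappa$ is fixed by
every $\omega$ and is rational. This proves statement~4.

\section{Calculation of the ratios of branches using the Euler product}
\label{sec:ratios}

By Eq.~(\ref{A-genus}), the coefficient of $t^n$ in $\ln W$ is the second difference of a polynomial of degree $n+2$.
It has degree $n$, and therefore $W$ is a power series in $\kappa t$ and $t$:
\begin{equation}
W(\kappa,t)={\cal W}(\kappa t,t)\,,\qquad
W_0(z):={\cal W}(z,0)=\exp\Bigl[4\sum_{n\ge1}(n+2)(n+1)E_n\frac{z^n}{n}\Bigr].
\label{W0}
\end{equation}
For example, Eq.~(\ref{table}) gives
\begin{equation}
W=1+24\kappa\,t+(408\kappa^2+20)\,t^2+(6064\kappa^3+928\kappa)\,t^3
+(84264\kappa^4+26784\kappa^2+756)\,t^4+\ldots
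\end{equation}

We first identify $W_0$. Let $z=\Omega(\lambda)$ denote the first series in Eq.~(\ref{Euler-orient}). Comparison of
coefficients shows that $\lambda(1-16\lambda)\Omega''=4\Omega$. Also $\Omega'=2{\bf K}/\pi$, where ${\bf K}$ is the
complete elliptic integral with $k^2=16\lambda$. From Eqs.~(\ref{Euler-orient}) and (\ref{W0}),
\begin{equation}
z\frac{d}{dz}\ln(z^4W_0)=-\lambda''(z)=\frac{\Omega''}{(\Omega')^3}\,,\qquad\mbox{hence}\qquad
\frac{d}{d\lambda}\ln(z^4W_0)=\frac{4}{\lambda(1-16\lambda)(\Omega')^2}\,.
\end{equation}
The nome obeys Jacobi's formula $d\ln q/d(k^2)=\pi^2/[4k^2(1-k^2){\bf K}^2]$ and starts with $q=k^2/16+\ldots$. Therefore
\begin{equation}
z^4W_0(z)=q(z)^4\,.
\label{W0-nome}
\end{equation}

To extract $W$ from the Euler product, we observe that $N_{d,r}(1)$ equals $1$ for $r=0$ and vanishes otherwise.
An extra color of weight $1$ thus increases ${\cal N}_{d,0}$ by one and leaves the other ${\cal N}_{d,r}$ unchanged.
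For a list of weights ${\bf u}=(u_c)$, put $\nu_d=\sum_cN_{d,0}(u_c)$, and abbreviate $N_d=N_{d,0}(\kappa)$.
The factors with $r\ne0$ cancel in the ratio
\begin{equation}
\Phi({\bf u})=\frac{\Xi(\kappa,1,{\bf u})\;\Xi(\kappa)}{\Xi(\kappa,{\bf u})\;\Xi(\kappa,1)}
=\prod_{d\ge1}\frac{Z(N_d+\nu_d+1,d\,t^d)\;Z(N_d,d\,t^d)}{Z(N_d+\nu_d,d\,t^d)\;Z(N_d+1,d\,t^d)}\,.
\end{equation}
By Eq.~(\ref{Xi}), this ratio belongs to $1+t\,\bbZ[\kappa,{\bf u}][[t]]$. If all $\nu_d$ are nonnegative integers,
telescoping gives
\begin{equation}
\Phi({\bf u})=\prod_{d\ge1}\ \prod_{j=1}^{\nu_d}W(N_d+j,\,d\,t^d)\,.
\label{Phi}
\end{equation}
The individual factors are
\begin{equation}
W(N_d+j,\,d\,t^d)={\cal W}\bigl((L_d+jd)\,t^d,\ d\,t^d\bigr)\,,\qquad
L_d=d\,N_d=\sum_{e\mid d}\varphi(e)\,\kappa^{d/e}\ \in\ \bbZ[\kappa]\,,
\label{factor}
\end{equation}
where $\varphi$ is Euler's function. The point of Eq.~(\ref{factor}) is that the denominator of $N_d$ has disappeared.

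Take ${\bf u}=(1)$, so that all $\nu_d=1$. Suppose that the terms of ${\cal W}$ of total degree less than $n$ have integer
coefficients. By Eq.~(\ref{factor}), the factors with $d\ge2$ in Eq.~(\ref{Phi}) then have coefficients in $\bbZ[\kappa]$
up to and including the order $t^n$. So does $\Phi$, and hence so does the remaining factor $W(\kappa+1,t)$.
Shifting $\kappa$ back, we see that the terms of ${\cal W}$ of degree $n$ have integer coefficients too. By induction,
$W\in1+t\,\bbZ[\kappa][[t]]$.

If $\sum_j\epsilon_j=\sum_jj\epsilon_j=0$, the Laurent polynomial $\sum_j\epsilon_jy^j$ is divisible by $(y-1)^2$ over $\bbZ$.
The product $\prod_jZ(\kappa+j,t)^{\epsilon_j}$ is then a product of factors $W(\kappa+j,t)^{\pm1}$ and has integer
coefficients. If instead $\epsilon=\sum_j\epsilon_j\ne0$, the coefficient of $t$ in the logarithm of the product has the leading
term $4\epsilon\kappa^3$. For $k\ge2$, the coefficient of $t^k$ has degree $k+2<3k$. The coefficient of $\kappa^{3n}t^n$ in
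the product is therefore $(4\epsilon)^n/n!$. Similarly, if $\epsilon=0$ but $\epsilon'=\sum_jj\epsilon_j\ne0$, all these
degrees drop by one, and the coefficient of $\kappa^{2n}t^n$ is $(12\epsilon')^n/n!$. Neither number is an integer when $n$ is
a large prime. This proves the first part of statement~5.

To prove Eq.~(\ref{nome-congruence}), let $\zeta$ be a primitive $p$-th root of unity. We compare two lists of length $p$.
For ${\bf u}=(1,\ldots,1)$, all $\nu_d$ equal $p$. For ${\bf u}=(1,\zeta,\ldots,\zeta^{p-1})$, the sum $\sum_cu_c^k$ is $p$
if $p\mid k$ and zero otherwise. By Eq.~(\ref{necklace}), $\nu_d$ is then $1$ if $p\mid d$ and zero otherwise.
The two lists are congruent modulo $1-\zeta$, and hence so are the two values of $\Phi$. By Eq.~(\ref{factor}), both
values have coefficients in $\bbZ[\kappa]$. An ordinary integer divisible by $1-\zeta$ in $\bbZ[\zeta]$ is divisible by $p$, so
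\begin{equation}
\prod_{d\ge1}\ \prod_{j=1}^pW(N_d+j,\,d\,t^d)\equiv\prod_{p\mid d}W(N_d+1,\,d\,t^d)\pmod p\,.
\label{two-lists}
\end{equation}

For $p\mid d$, Eq.~(\ref{factor}) gives $W(N_d+j,d\,t^d)\equiv W_0(L_dt^d)$ for all $j$. We also have, modulo $p$,
\begin{equation}
L_{pd}\equiv\begin{cases}L_d^p & \mbox{if }p\mid d\,,\\ L_d^p-L_d & \mbox{if }p\nmid d\,.\end{cases}
\end{equation}
Indeed, the divisors $e$ of $d$ contribute $L_d(\kappa^p)\equiv L_d^p$ to $L_{pd}$. If $p\mid d$, the other divisors of
$pd$ are multiples of $p^2$, so that $p\mid\varphi(e)$. If $p\nmid d$, they contribute $(p-1)L_d$.

For $p\mid d$, the $d$-th factor on the left of Eq.~(\ref{two-lists}) is thus $W_0(L_dt^d)^p\equiv W_0(L_{pd}t^{pd})$.
It cancels the factor with index $pd$ on the right. The factors that remain on the right have index $pd$ with $p\nmid d$.
Since $d^{p-1}\equiv1$, they are congruent to $W_0\bigl((N_d^p-N_d)(d\,t^d)^p\bigr)$. We conclude that, in $\bbF_p[\kappa][[t]]$,
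\begin{equation}
\prod_{p\nmid d}\Psi(N_d,\,d\,t^d)=1\,,\qquad
\Psi(\kappa,t)=\frac{\prod_{j=1}^pW(\kappa+j,t)}{W_0\bigl((\kappa^p-\kappa)\,t^p\bigr)}\,.
\end{equation}
If $\Psi-1$ were nonzero, with its lowest term of order $t^n$, the factors with $d\ge2$ would be $1+O(t^{2n})$ and could
not cancel this term. Hence $\Psi=1$. Multiplying by $\prod_{j=1}^p[(\kappa+j)t]^4\equiv[(\kappa^p-\kappa)t^p]^4$ and using
Eq.~(\ref{W0-nome}), we arrive at Eq.~(\ref{nome-congruence}). This completes the proof of statement~5.

\section{Summary and discussion}
\label{sec:summary}

We have shown that, in the variable $t=1/(2ix)$, the denominators in the logarithm of a Fisher--Hartwig branch of the
sine-kernel determinant are symmetry factors of tiled surfaces. The Euler product (\ref{Euler-product}) accounts
for them exactly, and modulo an odd prime it is complemented by the closed formula (\ref{congruence}). All denominators
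cancel in the ratio (\ref{W-def}) of neighboring branches. In the limit $t\to0$ at fixed $\kappa t$, this ratio becomes
$q(\kappa t)^4$, so it is a deformation of that power of the nome with integer coefficients.

Equation (\ref{congruence}) explains the observations made in Section~\ref{sec:motivation}. Besides Eq.~(\ref{vSC}), it gives
\begin{equation}
A_6\equiv2\kappa^6\pmod3\,,\qquad A_9\equiv\kappa^9\pmod3\,,\qquad A_{10}\equiv0\pmod5\,.
\end{equation}
Thus $3$ occurs in the denominators of $f_6$ only at $\kappa^6$, and $9$ occurs in those of $f_9$ only at $\kappa^9$.
The prime $5$ is absent from the denominators of $f_{10}$ because there are five rooted planar Eulerian orientations with two edges.
All three conclusions agree with the coefficients listed in Ref.~\onlinecite{IA}. In the opposite direction, the
coefficient of $\kappa^{pm+2}$ in Eq.~(\ref{congruence}) gives a congruence for the orientations themselves:
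\begin{equation}
E_{pm}\equiv\binom{m+2}{2}E_m\pmod p\qquad\mbox{for every odd prime }p\,.
\end{equation}

Some questions remain open. Equation (\ref{fractional}) determines the fractional part of $2^nf_n$ from lower orders, but we
have no closed formula for the least common denominator of $f_n$ at general $n$, nor for the power of two in it.
The restriction to odd primes in Eq.~(\ref{congruence}) is necessary, as the case $p=m=2$ shows. On the lattice, primes that
do not divide $2n$ also occur; for example, the fourth-order coefficient in Ref.~\onlinecite{IA} contains the term
$167\kappa^6/60$. Our statements therefore do not carry over to the lattice unchanged.

Finally, the argument of Section~\ref{sec:covers} uses little about the tiles beyond their lack of rotational symmetry,
and its outcome resembles the multiple-cover formula of Gopakumar and Vafa \cite{GV}. We expect, but have not proven,
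that similar congruences hold for the general Painlev\'e~V block and for the other long-distance expansions of
Ref.~\onlinecite{BLMST}.

\end{document}
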